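# Fréchet differentiability of convex operators with values in spaces of measurable functions

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [16] and [17], J. Zowe studied subdifferentials and duality for convex operators with values in ordered vector spaces. S. Koshi, H. C. Lai and N. Komuro [9] pointed out that his hypotheses exclude $L_p$ for $0<p<\infty$. They took as range the space $S(\Omega)=L_0$ of all finite measurable functions, and the set $P(\Omega)$ in which the value $+\infty$ is allowed, and they obtained duality theorems on the real line. A Fenchel–Moreau theorem on Banach spaces is given in [6]. There remains the question whether the solution of the dual program is unique and stable. This is the question of Fréchet differentiability.

For real convex functions the answer goes back to Asplund [2]. When the dual space is separable, the exceptional set is $\sigma$-porous (Preiss and Zajíček [14]) and $\Gamma$-null (Lindenstrauss and Preiss [11]). Convex operators were treated by Borwein [3], [4], Kirov [8], and Veselý and Zajíček [15]. Their theorems on Fréchet differentiability use a normed range and a further hypothesis, such as order boundedness or separability of the space of linear operators.

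For $0\le p<1$ these methods fail. The space $L_p[0,1]$ has no nonzero continuous linear functional, and the space of operators from $\ell_2$ into it is not separable. Moreover, an operator into $P(\Omega)$ need not be finite on any fixed part of $\Omega$ throughout any ball.

In this note we prove the following, for $0\le p<1$.

* On an Asplund space, every continuous convex operator into $L_p$ is Fréchet differentiable on a dense $G_\delta$ set. A convex operator $F$ into $P(\Omega)$ which is lower semi-continuous in measure is, for a residual set of $x$, Fréchet differentiable in measure on the set where $F(x)$ is finite. Each statement characterizes Asplund spaces (Theorem 2).
* If the dual space is separable, then for every convex operator into $P(\Omega)$ the points of continuity which are not points of differentiability form a $\sigma$-porous and $\Gamma$-null set (Theorem 1).
* On an Asplund space, under a continuity or measurability assumption, and provided the optimal value is never $-\infty$, the Fenchel dual program has no gap and a unique stable solution for a residual set of perturbations. This holds on the part of $\Omega$ where the primal program is feasible (Theorem 3).

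The main step is Lemma 7. It puts a second countable topology on the space of linear operators which controls those differences that are almost positive. In its proof a product of positive functions, which is nearly a supermartingale, replaces the missing linear functional.

## 2. Preliminary lemmas

Let $(\Omega,\mu)$ be a finite measure space, normalized by $\mu(\Omega)=1$. Functions equal a.e. are identified. As in [9], $S(\Omega)$, $P(\Omega)$ and $Q(\Omega)$ consist of the measurable functions with values in $\mathbb R$, $\mathbb R\cup\{+\infty\}$ and $\mathbb R\cup\{-\infty\}$ respectively. They carry the metric $\int|\arctan f-\arctan g|\,d\mu$ of convergence in measure. Suprema and infima are taken in the a.e. order, and each can be computed along a countable subfamily.

We fix $0\le p<1$ and write, also for functions with infinite values,
$$\|f\|_0=\int\min(|f|,1)\,d\mu,\qquad \|f\|_p=\int|f|^p\,d\mu\quad(p>0).$$
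These functionals are monotone and subadditive, and $\|f\|_0\le\|f\|_p$.

Let $X$ be a real Banach space with closed unit ball $B$. We denote by $L(X,L_p)$ the space of continuous linear operators. The space $X$ is *Asplund* if each of its separable subspaces has a separable dual. A space which is not Asplund has an equivalent norm that is nowhere Fréchet differentiable [5, Chapter I].

Let $F:X\to P(\Omega)$ be convex, that is, $F(\alpha x+(1-\alpha)y)\le\alpha F(x)+(1-\alpha)F(y)$ for $0<\alpha<1$. Put $\Omega_x=\{F(x)<\infty\}$ and
$$F_x(u)=F(x+u)-F(x)\ \text{ on }\Omega_x,\qquad F_x(u)=0\ \text{ off }\Omega_x .$$
We call $F$ *$p$-continuous* at $x$ if $\|F_x(u)\|_p\to0$ as $u\to0$. This implies $\mu(\Omega_x\setminus\Omega_y)\to0$ as $y\to x$. We call $F$ *$p$-differentiable* at $x$ if some $T\in L(X,L_p)$ satisfies
$$\sup_{h\in B}\|F_x(\delta h)/\delta-Th\|_p\to0\qquad(\delta\downarrow0).$$
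Both conditions are vacuous if $\Omega_x$ is null. An $L_p$-valued convex operator on an open convex set is extended by $+\infty$ outside that set. At points of the set, the two notions are then ordinary continuity and Fréchet differentiability.

If $\Phi$ is convex and $\Phi(0)=0$, then $\Phi(\delta z)/\delta$ increases with $\delta>0$, and
$$\frac{\Phi(\delta(z+b))}{\delta}\le\frac{\Phi(2\delta z)}{2\delta}+\Phi(b)\qquad(0<\delta\le\tfrac12).\tag{1}$$

We call $F$ *lower* (*upper*) *semi-continuous in measure* if, for every $x$, the negative (positive) part of $\arctan F(y)-\arctan F(x)$ tends to $0$ in measure as $y\to x$. A supremum (infimum) of continuous operators has this property. In particular every biconjugate operator is lower semi-continuous in measure. We call $F$ *generically continuous* if its restriction to some residual set is continuous.

LEMMA 1. *An operator which is lower or upper semi-continuous in measure is generically continuous. A generically continuous convex operator is $0$-continuous at every point of a residual set.*

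PROOF. In the first case the real function $x\mapsto\int\arctan F(x)\,d\mu$ is semi-continuous. Its points of continuity form a residual set, and $F$ is continuous at each of them.

Now let $F|_D$ be continuous, where $D$ is residual. Let $x\in D$ and $u_k\to0$. By Baire's theorem there are $v_k\to0$ with $x+u_k\pm v_k\in D$. Then
$$2F_x(u_k)\le F_x(u_k+v_k)+F_x(u_k-v_k),$$
and the right side tends to $0$ in measure. The same holds for $-u_k$, and $F_x(u_k)\ge-F_x(-u_k)$. ∎

LEMMA 2. *If the convex operator $F$ is $p$-continuous at $x$, there is $T_x\in L(X,L_p)$ with $T_xu\le F_x(u)$ for all $u$. If $X$ is separable, the $T_x$ can be chosen so that all the corresponding sets $\Omega_x$ and functions $T_xu$ are measurable with respect to one countably generated $\sigma$-algebra $\Sigma_0$.*

PROOF. Let $F'(x;h)=\lim_k kF_x(h/k)$. For every $\delta>0$,
$$-F_x(-\delta h)/\delta\le F'(x;h)\le F_x(\delta h)/\delta .$$
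Hence $F'(x;\cdot)$ is a sublinear operator into $L_p$, continuous at $0$. The Hahn–Banach–Kantorovich theorem states that a sublinear operator into a Dedekind complete vector lattice has a linear minorant. Such a minorant $T_x$ is continuous, since $-F'(x;-h)\le T_xh\le F'(x;h)$.

Let $X$ be separable. Choose a countable set $D_0\subset X$ such that the pairs $(y,\mu(\Omega_y))$, $y\in D_0$, are dense among all such pairs with $y\in X$. Let $\Sigma_0$ be generated by the functions $F(y)$, $y\in D_0$.

Let $F$ be $p$-continuous at $x$, and take $y_k\in D_0$ with $y_k\to x$ and $\mu(\Omega_{y_k})\to\mu(\Omega_x)$. Then $\mu(\Omega_x\triangle\Omega_{y_k})\to0$, and $F(y_k)\to F(x)$ in measure. So $F(x)$ is $\Sigma_0$-measurable. Given $h$, choose $b_k\to0$ with $x+(h+b_k)/k\in D_0$. By sublinearity and (1), for $k\ge2$,
$$F'(x;h)-F'(x;-b_k)\le kF_x\Big(\frac{h+b_k}{k}\Big)\le\frac k2F_x\Big(\frac{2h}k\Big)+F_x(b_k).$$
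Thus $F'(x;h)$ is a limit in measure of $\Sigma_0$-measurable functions, and we may choose the minorant with values in $L_p(\Sigma_0)$. ∎

At a point of $p$-continuity we put
$$R_x(u)=F_x(u)-T_xu,\qquad\Delta_x(u)=F_x(u)+F_x(-u)=R_x(u)+R_x(-u).$$
Both operators are convex and nonnegative, and they vanish off $\Omega_x$. For a bounded set $C\subset X$ let
$$\omega_C(x)=\inf_{\delta>0}\ \sup_{h\in C}\|\Delta_x(\delta h)/\delta\|_p .$$
Then $F$ is $p$-differentiable at $x$ if and only if $\omega_B(x)=0$, and in that case the derivative is $T_x$.

LEMMA 3. *Let $D$ be a set of points of $p$-continuity. Suppose either that $\Omega_x=\Omega$ for all $x\in D$, or that $p=0$ and $x\mapsto\mu(\Omega_x)$ is continuous on $D$. Then $\omega_C$ is upper semi-continuous on $D$.*

PROOF. Let $x$ and $y=x+v$ belong to $D$. From $2F(y\pm u)\le F(x\pm2u)+F(x+2v)$ we obtain, on $\Omega_x\cap\Omega_y$,
$$\frac{\Delta_y(\delta h)}\delta\le\frac{\Delta_x(2\delta h)}{2\delta}+\frac{|F_x(2v)|+2|F_x(v)|}{\delta}.$$
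For fixed $\delta$ the last term tends to $0$ in $\|\cdot\|_p$ as $v\to0$. In the first case $\Omega_y\setminus\Omega_x$ is empty. In the second case this set contributes at most its measure, which tends to $0$. ∎

We now turn to linear operators. For real numbers $a_j$ and independent random signs $\varepsilon_j$, the Paley–Zygmund inequality gives
$$\mathrm{Prob}\Big\{\Big(\sum\varepsilon_ja_j\Big)^2\ge\tfrac12\sum a_j^2\Big\}\ge\tfrac1{12}.\tag{2}$$
For $T\in L(X,L_p)$ put $\rho_n(T)=\sup_{h\in B}\|(|Th|-n)^+\|_p$. The next lemma is known from the Nikishin–Maurey theory [12].

LEMMA 4. *For every $T\in L(X,L_p)$ we have $\rho_n(T)\to0$ as $n\to\infty$.*

PROOF. For $p=0$ this says that $T(B)$ is bounded in measure. Let $p>0$ and $M=\sup_{h\in B}\|Th\|_p$. If the functions $|Th|^p$, $h\in B$, were not uniformly integrable, there would be $\varepsilon>0$, $h_j\in B$ and disjoint sets $E_j$ with $\int_{E_j}|Th_j|^p\,d\mu\ge\varepsilon$. Since $\|\sum_{j\le n}\pm h_j\|\le n$, inequality (2) would give
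$$n\varepsilon\le\int\max_{j\le n}|Th_j|^p\,d\mu\le24Mn^p$$
for all $n$. This is impossible. ∎

LEMMA 5. *Let $T\in L(X,S(\Omega))$, let $(u_j)$ and $(v_j)$ be weakly null, and let $\varepsilon>0$. There are $\lambda_1,\dots,\lambda_n\in[0,\varepsilon]$ with sum $1$ such that*
$$\Big\|\sum\lambda_j(Tv_j-Tu_j)\Big\|_0<\varepsilon,\qquad\Big\|\sum\lambda_j^2\big((Tu_j)^2+(Tv_j)^2\big)\Big\|_0<\varepsilon .$$

PROOF. The functions $\varphi_j(x^*)=|x^*(u_j)|+|x^*(v_j)|$ on the weak* compact dual ball $B^*$ are uniformly bounded and tend to $0$ pointwise. Hence $(\varphi_j,e_j)$ is weakly null in $C(B^*)\oplus c_0$, where $e_j$ is the $j$-th unit vector.

For any $\kappa>0$, Mazur's theorem gives convex weights with $\lambda_j\le\kappa$ and $\sum\lambda_j\varphi_j\le\kappa$. Thus $\|\sum\pm\lambda_ju_j\|\le\kappa$ for all choices of signs. By (2) and Fubini's theorem,
$$\mu\Big\{\sum\lambda_j^2(Tu_j)^2>2a^2\Big\}\le12\sup_{\|x\|\le\kappa}\mu\{|Tx|>a\}\qquad(a>0).$$
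The same estimates hold for $(v_j)$. As $T$ is continuous, it suffices to take $\kappa$ small. ∎

We shall use the strictly increasing function
$$\tau(s)=\frac{s}{2(1+|s|)} .$$
It satisfies $|\tau|<\frac12$, $0<\tau'\le\frac12$ and $|\tau(s)-s/2|\le s^2/2$. Since $\tau'(\lambda s)\ge\tau'(s)$ for $0\le\lambda\le1$, we also have
$$\tau(\lambda b)-\tau(\lambda a)\ge\lambda\big(\tau(b)-\tau(a)\big)\qquad(b\ge a,\ 0\le\lambda\le1).\tag{3}$$

The next lemma replaces the fact that an operator into $L_1$ sends weakly null sequences to sequences whose integrals tend to $0$. The product in its proof is a discrete stochastic exponential, and the comparison is in the spirit of the tangent sequences of [10].

LEMMA 6. *Let $T\in L(X,S(\Omega))$, let $(u_k)$ and $(v_k)$ be weakly null, and let $0\le g\in L_\infty$. Suppose that*
$$\liminf_k\int w\,\big[\tau(\lambda Tv_k)-\tau(\lambda Tu_k)\big]\,d\mu\ \ge\ \lambda\int wg\,d\mu$$
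*for all rational $\lambda\in[0,1]$ and all $0\le w\in L_1$. Then $g=0$.*

PROOF. Put $d_k(\lambda)=\tau(\lambda Tv_k)-\tau(\lambda Tu_k)-\lambda g$. These functions are uniformly bounded, and $d_k(\lambda)<1$. The sequences $(Tu_k)$ and $(Tv_k)$ are bounded in measure, so the maps $d_k:[0,1]\to L_2$ are equicontinuous. The hypothesis therefore gives, for each compact set $W$ of nonnegative functions in $L_2$,
$$\liminf_k\ \min_{w\in W,\ 0\le\lambda\le1}\int w\,d_k(\lambda)\,d\mu\ge0.\tag{4}$$

Fix $\eta>0$. We choose $k_1<k_2<\cdots$ inductively, and write
$$Z_0=1,\qquad Z_j=\prod_{i\le j}\big(1-d_{k_i}(\lambda_i)\big)>0 .$$
Once $k_1,\dots,k_{j-1}$ are chosen, $Z_{j-1}$ ranges over a compact subset of $L_2$ as the $\lambda_i$ range over $[0,1]$. By (4) we can choose $k_j$ so that
$$\int Z_{j-1}\,d_{k_j}(\lambda_j)\,d\mu\ge-2^{-j}\eta\qquad\text{for all }\lambda_1,\dots,\lambda_j\in[0,1].$$
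It follows that
$$\int Z_n\,d\mu\le1+\eta\qquad\text{for all }n\text{ and all }\lambda_1,\dots,\lambda_n\in[0,1].\tag{5}$$

Now take the weights given by Lemma 5 for $(u_{k_j})$, $(v_{k_j})$ and $\varepsilon$. Write $c_j=d_{k_j}(\lambda_j)$ and $q=\sum\lambda_j^2\big((Tu_{k_j})^2+(Tv_{k_j})^2\big)$. Then
$$\Big|\sum c_j+g\Big|\le\frac12\Big|\sum\lambda_j(Tv_{k_j}-Tu_{k_j})\Big|+\frac q2,\qquad\sum c_j^2\le q+3\varepsilon g^2 .$$
As $\varepsilon\to0$, both right sides tend to $0$ in measure. Since $|\log(1-c)+c|\le c^2$ for $|c|\le\frac12$, the products $Z_n$ tend to $e^g$ in measure. Fatou's lemma and (5) give $\int e^g\,d\mu\le1+\eta$. Since $\eta$ is arbitrary, $g=0$. ∎

In the main lemma we record a function $f$ through the weak* position of the functions $\tau(\lambda f)$, much as in Aldous's use of random measures [1].

LEMMA 7. *Suppose that $X^*$ and $L_1(\mu)$ are separable. There is a second countable topology on $L(X,L_p)$ with the following property. For every $T$, every measurable set $E$ and every $\varepsilon>0$, there are a neighbourhood $N$ of $T$ and $\eta>0$ such that, for $T'\in N$ and $h\in B$,*
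$$\|1_E(T'h-Th)^-\|_p\le\eta\quad\text{implies}\quad\|1_E(T'h-Th)^+\|_p\le\varepsilon .$$

PROOF. Choose dense sequences $(z_i)$ in $X$, $(x_i^*)$ in the unit ball of $X^*$, and $(w_i)$ in the unit ball of $L_1$. For $h\in B$ and $f\in S(\Omega)$, let $\pi(h,f)$ be the point with coordinates
$$x_i^*(h),\qquad\int w_i\,\tau(\lambda f)\,d\mu\qquad(i\in\mathbb N,\ \lambda\in\mathbb Q\cap[0,1]).$$
It lies in a countable product of copies of $[-1,1]$, which is a compact metric space. Let $\Pi(T)$ be the closure of $\{\pi(h,Th):h\in B\}$. We regard $\Pi(T)$ as a point of the space of nonempty compact subsets, with the Hausdorff metric.

Give $L(X,L_p)$ the weakest topology in which the maps
$$T\mapsto\Pi(T),\qquad T\mapsto Tz_i,\qquad T\mapsto\rho_n(T)$$
are continuous. These are countably many maps into separable metric spaces, so the topology is second countable.

Suppose the property fails. Then there are $T_k\to T$ and $h_k\in B$ such that
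$$\|1_E(T_kh_k-Th_k)^-\|_p\to0,\qquad\|f_k\|_p>\varepsilon,\quad\text{where } f_k=1_E(T_kh_k-Th_k)^+ .$$
By Lemma 4, $\lim_n\lim_k\rho_n(T_k)=0$. This has two consequences. First, $\|T_ku\|_p\le\|\theta n\|_p+\rho_n(T_k)$ whenever $\|u\|\le\theta\le1$. Hence the convergence $T_kz_i\to Tz_i$ extends to $T_kh\to Th$ for every $h$. Second,
$$\|f_k\|_p\le\|\min(f_k,2n)\|_p+\rho_n(T_k)+\rho_n(T).$$
So we reach a contradiction once a subsequence of $(f_k)$ tends to $0$ in measure.

Since $X^*$ is separable, we may assume that $(h_k)$ is weakly Cauchy. Choose $k_1<k_2<\cdots$ with $\|T_{k_j}h_j-Th_j\|_p<1/j$, and put $u_j=(h_{k_j}-h_j)/2$. Then $u_j\in B$, the sequence $(u_j)$ is weakly null, and
$$1_E\big(T_{k_j}u_j-Tu_j-\tfrac12f_{k_j}\big)\to0\quad\text{in measure}.\tag{6}$$

Since $\Pi(T_{k_j})\to\Pi(T)$, there are $v_j\in B$ such that the distance between $\pi(v_j,Tv_j)$ and $\pi(u_j,T_{k_j}u_j)$ tends to $0$. Thus $(v_j)$ is weakly null, and for rational $\lambda\in[0,1]$,
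$$\tau(\lambda Tv_j)-\tau(\lambda T_{k_j}u_j)\to0\quad\text{weak* in }L_\infty.\tag{7}$$

Put $g_j=\tau(Tu_j+\frac12f_{k_j})-\tau(Tu_j)$. Then $0\le g_j\le1_E$. Passing to a subsequence, we may assume that $g_j\to g$ weak*. For $0\le w\in L_1$ and rational $\lambda\in[0,1]$, relations (7), (6) and (3) give
$$\begin{aligned}\int_Ew\big[\tau(\lambda Tv_j)-\tau(\lambda Tu_j)\big]d\mu&=\int_Ew\big[\tau(\lambda(Tu_j+\tfrac12f_{k_j}))-\tau(\lambda Tu_j)\big]d\mu+o(1)\\&\ge\lambda\int wg_j\,d\mu+o(1).\end{aligned}$$
Lemma 6, applied to the operator $1_ET$, shows that $g=0$. Hence $\int g_j\,d\mu\to0$.

On the set where $|Tu_j|\le n$ and $f_{k_j}\ge2\theta>0$ we have
$$g_j\ge\min_{|s|\le n}\big(\tau(s+\theta)-\tau(s)\big)>0 .$$
As $(Tu_j)$ is bounded in measure, it follows that $f_{k_j}\to0$ in measure. ∎

*Remark concerning Lemma 7.* A change of weight cannot reduce the problem to $L_1$, even for reflexive $X$. Let $\xi_{ni}$ be independent standard Cauchy variables. Choose $m_n$ so large that $m_n^{-1}\sum_{i\le m_n}|\xi_{ni}|\ge n^2$ outside a set of measure $2^{-n}$. Let $X$ be the $\ell_2$-sum of the spaces $\ell_1^{m_n}$, and put $Te_{ni}=\xi_{ni}/n$. Then $Tx$ is Cauchy with scale at most $2\|x\|$, so $T\in L(X,L_p)$ for all $p<1$. But for any nonzero weight $w\ge0$, the integrals $\int w|Te_{ni}|\,d\mu$ are unbounded, by Fatou's lemma.

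A set $A\subset X$ is *porous at* $x$ if there is $c>0$ such that $\operatorname{dist}(y,A)\ge c\|y-x\|$ for points $y\ne x$ arbitrarily near $x$. A set is *$\sigma$-porous* if it is a countable union of sets, each porous at all of its points. Such a set is of the first category.

Let $\mathbb I=[0,1]^{\mathbb N}$, with product Lebesgue measure $m$. Let $\Gamma(X)$ be the Fréchet space of continuous maps $\gamma:\mathbb I\to X$ with continuous partial derivatives, with the seminorms $\sup\|\gamma\|$ and $\sup\|\partial_j\gamma\|$. Following [11], a set is *$\Gamma$-null* if it lies in a Borel set $A$ such that $m(\gamma^{-1}A)=0$ for a residual set of $\gamma$. These sets form a $\sigma$-ideal. We shall use the fact that a real Lipschitz function on a separable Banach space is Gâteaux differentiable outside a $\Gamma$-null set [11, §2]. The next proof follows the method of that paper.

LEMMA 8. *Let $(z_i)$ be dense in $X$, let $A\subset X$ be closed, and let $c>0$. Let $A^{(c)}$ be the set of $x\in A$ such that for every $k$ there are $0<\delta<1/k$ and $h\in2B$ with*
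$$\operatorname{dist}(x+\delta(h+z_i),A)>c\delta\qquad(i=1,\dots,k).$$
*Then $A^{(c)}$ is $\Gamma$-null.*

PROOF. The set $A^{(c)}$ is a $G_\delta$. The function $a(\gamma)=m(\gamma^{-1}A)$ is upper semi-continuous, so its points of continuity form a residual set. It suffices to show that $a$ is discontinuous at every $\gamma$ with $m(\gamma^{-1}A^{(c)})>0$.

Take a compact set $K\subset\gamma^{-1}A^{(c)}\cap(0,1)^{\mathbb N}$ with $m(K)=5\theta>0$. Let $n$ be arbitrary, and let $\varepsilon>0$ be so small that
$$m\{0<\operatorname{dist}(\gamma,A)\le\varepsilon\}<\theta .$$
Write points of $\mathbb I$ as $(s,r)$ with $s\in[0,1]^n$. Let $K_r$ be the section of $K$ at $r$, and let $m_n$ be Lebesgue measure in $s$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$, supported in $(-1,1)^n$ and equal to $1$ on an open set $O$ of measure greater than $(1-\theta)2^n$. Choose $M$ so large that $2/M<\varepsilon$ and $2\sup|\partial_j\chi|/M<\varepsilon$ for $j\le n$.

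Let $(s,r)\in K$. The compact set $\{\sum_{j\le n}\sigma_j\partial_j\gamma(s,r):|\sigma_j|\le M\}$ lies within $c/2$ of finitely many $z_i$. Also $\gamma(\cdot,r)$ is differentiable at $s$. Hence there are arbitrarily small cubes $I=s+[-M\delta,M\delta]^n\subset[0,1]^n$, each with a vector $h\in2B$, such that $\gamma(I\times\{r\})+\delta h$ misses $A$. To such a cube we attach the function
$$s'\mapsto\chi\Big(\frac{s'-s}{M\delta}\Big)\,\delta h .$$
This function and its first partial derivatives have norm less than $\varepsilon$.

Fix $r$. By Vitali's theorem, finitely many disjoint cubes of this kind cover $K_r$ up to a set of measure less than $\theta$. Let $\psi_r$ be the sum of their functions, and let $O_r$ be the union of the corresponding copies of $O$. For $r'=r$ we have
$$m_n(K_{r'}\setminus O_r)<2\theta,\qquad\gamma(s,r')+\psi_r(s)\notin A\quad(s\in\overline{O_r}).$$
Since $K$ and $\overline{O_r}$ are compact, both statements remain true for $r'$ in a neighbourhood of $r$.

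By compactness, the space of the variable $r$ can be divided into finitely many non-overlapping boxes, each restricting finitely many coordinates, so that the $i$-th box lies in such a neighbourhood of a point $r_i$. Choose smooth functions $0\le\beta_i\le1$ of finitely many coordinates, with disjoint supports in the respective boxes, such that $\bigcup_i\{\beta_i=1\}$ has measure greater than $1-\theta$. Put
$$\tilde\gamma(s,r)=\gamma(s,r)+\sum_i\beta_i(r)\psi_{r_i}(s).$$
Then $\tilde\gamma\in\Gamma(X)$, and $\tilde\gamma-\gamma$ and its first $n$ partial derivatives have norm less than $\varepsilon$. Moreover
$$m(K\cap\tilde\gamma^{-1}A)\le3\theta,\qquad m(\tilde\gamma^{-1}A\setminus\gamma^{-1}A)<\theta .$$
Hence $a(\tilde\gamma)\le a(\gamma)-\theta$. Since $n$ may be arbitrarily large and $\varepsilon$ arbitrarily small, $a$ is discontinuous at $\gamma$. ∎

## 3. Differentiability and duality theorems

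The first proof follows the scheme of [14], with Lemma 7 in place of the norm separability of the dual.

THEOREM 1. *Let $X^*$ be separable, let $0\le p<1$, and let $F:X\to P(\Omega)$ be convex. The set of points at which $F$ is $p$-continuous but not $p$-differentiable is $\sigma$-porous and $\Gamma$-null.*

PROOF. Let $D$ be the set of points of $p$-continuity. Choose $\Sigma_0$ and the operators $T_x$, $x\in D$, by Lemma 2. Apply Lemma 7 to $L(X,L_p(\Sigma_0))$, and fix a countable base of its topology. For each basic set $N$ let
$$A_N=\overline{\{y\in D:T_y\in N\}} .$$

Let $x\in D$ be a point at which $F$ is not $p$-differentiable. There are $\varepsilon>0$ and vectors $h_\delta\in B$ with
$$\|R_x(\delta h_\delta)/\delta\|_p>2\varepsilon\qquad\text{for all }\delta>0.\tag{8}$$
We distinguish two cases.

* *Case 1.* For some $h\in B$, $\|R_x(\delta h)/\delta\|_p$ does not tend to $0$. We then choose $\varepsilon$ so that (8) holds with $h_\delta=h$.
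* *Case 2.* There is no such $h$. Then $\|\Delta_x(\delta z)/\delta\|_p\to0$ for every $z\in X$.

By Lemma 7, take a basic neighbourhood $N$ of $T_x$ and a number $0<\eta\le\varepsilon$ for $E=\Omega_x$ and $\varepsilon$. Then $x\in A_N$. Choose a rational $c>0$ such that $\|\Delta_x(b)\|_p\le\eta/2$ for $\|b\|\le2c$.

We claim that if $\|\Delta_x(\delta z)/\delta\|_p\to0$, then
$$\operatorname{dist}\big(x+\delta(2h_\delta+z),A_N\big)\ge2c\delta\qquad\text{for all small }\delta.\tag{9}$$

Suppose the inequality fails for some $\delta$, and write $h=h_\delta$. There is a point $y=x+\delta(2h+z')\in D$ with $T_y\in N$, where $z'=z+b$ and $\|b\|<2c$. On $\Omega_x\cap\Omega_y$, convexity and the inequality $T_y\le F_y$ give
$$2F(x+\delta h)\le F(y)+F(x-\delta z'),\qquad F(y)\le2\delta\,T_yh+F(x+\delta z').$$
Put $e=\Delta_x(\delta z')/\delta+|F_x(y-x)|$. This function equals $+\infty$ on $\Omega_x\setminus\Omega_y$. Therefore, on the whole of $\Omega_x$,
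$$0\le R_x(\delta h)/\delta\le T_yh-T_xh+e.\tag{10}$$
By (1) and $p$-continuity, $\|e\|_p\le\eta$ once $\delta$ is below a bound independent of $h$ and $b$. For such $\delta$, (10) gives $\|1_{\Omega_x}(T_yh-T_xh)^-\|_p\le\eta$. The choice of $N$ then gives $\|1_{\Omega_x}(T_yh-T_xh)^+\|_p\le\varepsilon$. By (10) again, $\|R_x(\delta h)/\delta\|_p\le2\varepsilon$. This contradicts (8), and (9) is proved.

Taking $z=0$ in (9), we see that $A_N$ is porous at $x$. There are only countably many sets $A_N$, so the exceptional set is $\sigma$-porous.

In Case 1, the function $\operatorname{dist}(\cdot,A_N)$ has its minimum $0$ at $x$, and is at least $2c\delta$ at $x+2\delta h$ for small $\delta$. So this Lipschitz function is not Gâteaux differentiable at $x$. In Case 2, (9) holds for every $z$, and so $x\in A_N^{(c)}$. By the result quoted from [11] and by Lemma 8, the exceptional set is covered by countably many $\Gamma$-null sets. ∎

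THEOREM 2. *Let $0\le p<1$. For a Banach space $X$ the following are equivalent.*

(a) *$X$ is an Asplund space.*

(b) *Every continuous convex operator from an open convex set $U\subset X$ into $L_p$ is Fréchet differentiable on a dense $G_\delta$ subset of $U$.*

(c) *Every generically continuous convex operator $F:X\to P(\Omega)$ is $0$-differentiable at each point of a residual set.*

(d) *The conclusion of* (c) *holds for every convex operator $F:X\to P(\Omega)$ that is lower semi-continuous in measure.*

PROOF. If $X$ is not Asplund, take a nowhere Fréchet differentiable equivalent norm and multiply it by the constant function $1$. This operator violates (b), (c) and (d). Also (c) implies (d), by Lemma 1.

Let $X$ be Asplund. We prove (b) and (c) together, by the usual separable reduction (see [13, Chapter 2]).

For (b), put $D=U$. For (c), put $p=0$ and $U=X$, and let $D$ be a dense $G_\delta$ set of points of $0$-continuity, given by Lemma 1. The function $\mu(\Omega_x)$ is lower semi-continuous on $D$. Replacing $D$ by a smaller dense $G_\delta$ set, we may assume that it is continuous on $D$.

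In both cases Lemma 3 applies. So it suffices to show that $\{x\in D:\omega_B(x)<\varepsilon\}$ is dense in $D$ for every $\varepsilon>0$. Suppose instead that $\omega_B\ge\varepsilon$ on $D\cap W$, where $W\subset U$ is open and nonempty.

Let $Y_0$ be a separable subspace which meets $W$. Given $Y_n$, choose a countable set $D_n\subset D\cap W$ whose closure contains $Y_n\cap W$. Let $Y_{n+1}$ be a separable subspace containing $Y_n$, $D_n$ and, for every $x\in D_n$ and $k\in\mathbb N$, a vector $h\in B$ with $\|k\Delta_x(h/k)\|_p>\varepsilon/2$.

Let $Y$ be the closure of $\bigcup Y_n$. Then $\bigcup D_n$ is dense in $Y\cap W$, and $\omega_{B\cap Y}\ge\varepsilon/2$ on it. By Lemma 3 this inequality holds on all of $D\cap Y\cap W$, which is a dense $G_\delta$ subset of $Y\cap W$. Thus $F|_Y$ is $p$-continuous but not $p$-differentiable on a set of the second category in $Y$. Since $Y^*$ is separable, this contradicts Theorem 1. ∎

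*Remark concerning Theorem 2.* Statement (c) cannot be obtained from (b) by restricting to a ball and to a part of $\Omega$. Let $\xi_n$ be independent standard Gaussian variables. On $\ell_2$ put $F(x)=-\log(1-\sum x_n\xi_n)$, with the value $+\infty$ where $\sum x_n\xi_n\ge1$. This operator is convex and continuous into $P(\Omega)$, and every $\Omega_x$ has measure greater than $\frac12$. But $\sup_n\xi_n=\infty$ a.e., so no set of positive measure lies in $\Omega_x$ for all $x$ in a ball.

COROLLARY. *Suppose that some bounded operator $J$ from an Asplund space $Y$ into $X$ has dense range. Then, for $0\le p<1$, every continuous convex operator $F$ from an open convex set $U\subset X$ into $L_p$ is Gâteaux differentiable on a dense $G_\delta$ subset of $U$.*

PROOF. Let $C$ be the image under $J$ of the unit ball of $Y$. The set $\{\omega_C=0\}$ is a $G_\delta$ by Lemma 3. It is dense, by Theorem 2 applied to $y\mapsto F(x_0+Jy)$ for each $x_0\in U$. At a point $x$ of this set, $\Delta_x(\delta z)/\delta\to0$ for $z\in J(Y)$, and hence for all $z\in X$ by (1). ∎

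Finally we consider the Fenchel programs of [9] and [17], with a perturbation $u\in X$. Let $F:X\to P(\Omega)$ be convex and let $G:X\to Q(\Omega)$ be concave. For $T\in L(X,S(\Omega))$ put
$$F^*(T)=\bigvee_{x\in X}\{Tx-F(x)\},\qquad G^*(T)=\bigwedge_{x\in X}\{Tx-G(x)\}.$$
The two programs are
$$P(I):\quad V(u)=\bigwedge_{x\in X}\{F(x+u)-G(x)\},$$
$$P(II):\quad\bigvee_{T\in L(X,S(\Omega))}H_u(T),\qquad H_u(T)=Tu+G^*(T)-F^*(T).$$
We consider them on $\Omega_u=\{V(u)<\infty\}$, the set where $P(I)$ is feasible. There $F^*(T)>-\infty$ and $G^*(T)<\infty$, so $H_u(T)$ is well defined.

THEOREM 3. *Let $X$ be Asplund, and suppose that $V(u)\in P(\Omega)$ for every $u$. Assume one of the following:*

(i) *$F:X\to P(\Omega)$ is continuous;*

(ii) *$X$ and $L_1(\mu)$ are separable, and $F$ and $G$ are Borel maps.*

*Then for each $u$ in a residual subset of $X$ there is $T_u\in L(X,S(\Omega))$ with the following properties.*

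(α) *$H_u(T)\le V(u)=H_u(T_u)$ a.e. on $\Omega_u$, for every $T$.*

(β) *If $H_u(T_k)\to V(u)$ in measure on $\Omega_u$, then $T_kh\to T_uh$ in measure on $\Omega_u$, uniformly for $h\in B$.*

*In particular, the solution of $P(II)$ is unique on $\Omega_u$. If $X$ is not Asplund, there are $F$ and $G$ satisfying* (i), *with $V$ finite, for which* (β) *fails at every $u$.*

PROOF. The operator $V$ is convex. We first show that it is generically continuous. Under (i) it is an infimum of continuous operators, and Lemma 1 applies.

Under (ii), let $E\subset\Omega$ be measurable. Then $\int_E\arctan V(u)\,d\mu$ is the infimum, over $n$ and $x_1,\dots,x_n\in X$, of
$$\int_E\arctan\min_{i\le n}\{F(x_i+u)-G(x_i)\}\,d\mu .$$
For each $n$ this is a Borel function of $(u,x_1,\dots,x_n)$. So the strict sublevel sets of the infimum are analytic, and they have the Baire property. The functionals $f\mapsto\int_E\arctan f\,d\mu$ generate the Borel sets of the separable metric space $P(\Omega)$. Hence $V$ is Baire measurable, and its restriction to some residual set is continuous [7, 8.38].

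By Lemma 1 and Theorem 2, $V$ is $0$-continuous and $0$-differentiable at each $u$ in a residual set. Fix such a $u$, and form $T_u$, $R_u$ and $\Delta_u$ for the operator $V$. From the definitions,
$$H_u(T)=\bigwedge_{v\in X}\{V(u+v)-Tv\}\qquad\text{on }\Omega_u .$$
Since $T_uv\le V(u+v)-V(u)$ there, (α) follows.

Put $e_k=V(u)-H_u(T_k)$ on $\Omega_u$. The same formula gives $T_kv-T_uv\le R_u(v)+e_k$. With $v=\pm\delta h$ we obtain
$$|T_kh-T_uh|\le\frac{\Delta_u(\delta h)}\delta+\frac{e_k}\delta\qquad\text{on }\Omega_u .$$
Letting first $k\to\infty$ and then $\delta\to0$ proves (β).

If $X$ is not Asplund, give it a nowhere Fréchet differentiable equivalent norm. Put $F(x)=\|x\|\cdot1$, $G(0)=0$, and $G=-\infty$ elsewhere. Then $V=F$. By Šmulian's criterion [5, Chapter I], for every $u$ there is a sequence $(x_k^*)$ in the dual unit ball which is not norm convergent and satisfies $x_k^*(u)\to\|u\|$. The operators $T_k=x_k^*(\cdot)\,1$ have $H_u(T_k)=x_k^*(u)\to V(u)$, so (β) fails. ∎
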